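\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{A\arabic{lemma}}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\T}{{\mathrm{\scriptscriptstyle T}}}
\newcommand{\F}{\mathcal{F}}

\title{Data Integration with Many Experiments:\\ Optimal Feature Selection Beyond the Pseudolikelihood}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider selecting which of $p$ predictors affect at least one of $K$ experiments on $n$ subjects. Each experiment follows its own generalized linear model, and no joint model is specified. We determine how weak a predictor can be and still be found. The minimax threshold for the sum of its squared effects is of order $\{(\nu K\log p)^{1/2}+\nu\log p\}/n$, where $\nu\in[1,K]$ measures the dependence among the experiments. A polynomial-time procedure attains this threshold for correlated sub-Gaussian covariates of unknown distribution. The true model may have size $n^{1-\kappa}$ for any $\kappa>0$, and both $p$ and $K$ may be exponential in a power of $n$. We also show that penalizing the maximized pseudolikelihood cannot attain the threshold, whatever function of the model and covariates is used as the penalty. With $q$ true predictors and logistic margins, such criteria can fail at effects of order $q/n$ per experiment, however many experiments are pooled. The main tool is a transformation that turns a generalized linear model into a linear model with exponentially small bias.
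\end{abstract}

\section{INTRODUCTION}

Two situations motivate the problem.

\begin{example}
A cohort is genotyped, and thousands of binary and continuous traits are recorded for each member. A variant may influence many traits, each by much less than one standard error. We wish to list the variants that influence any trait.
\end{example}

\begin{example}
The same genes are assayed in many tissues, and each tissue has its own outcome. The covariates now change from one experiment to the next, but we again want a single list of relevant genes.
\end{example}

In both examples, predictor $j$ has a vector of effects $\theta^{(j)}=(\theta_{1j},\ldots,\theta_{Kj})$, and only the marginal model of each experiment is available. Gao \& Carroll (2017) proposed to add the marginal loglikelihoods and to penalize the maximized sum. They proved selection consistency for fixed $K$ and models of size at most $s$, where $s^4\log p=o(n)$. Their simulations show large gains from integration, which their theory does not quantify. We ask how large the gain can be, and whether a well-designed penalty delivers it.

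For independent normal means the first question has been answered: selection is possible when $n\|\theta^{(j)}\|^2$ exceeds a multiple of $(K\log p)^{1/2}+\log p$ (Kolar et al., 2011; Butucea et al., 2023). The detectable effect per experiment therefore tends to zero as $K$ grows. For linear regression, the group lasso guarantees of Lounici et al. (2011) require the larger order $K+\log p$. With Gaussian covariates, a nonlinear link can be bypassed because the least squares coefficient is proportional to the true one (Brillinger, 1983). Cai et al. (2026) obtain sharp rates for a subspace shared by nonlinear tasks when the covariates are isotropic Gaussian.

For general covariates and nonlinear margins there is an obstacle. When $q$ coefficients are fitted, the maximum likelihood estimate of one of them can have bias of order $q/n$ (Portnoy, 1988; Sur \& Cand\`es, 2019). Even for one experiment, selection theory assumes that $q^3\log p/n$ is small (Loh \& Wainwright, 2017; Lee et al., 2025) or, more recently, that $q^2\log p/n$ is small (Li \& Lu, 2026). Pooling makes matters worse, because noise averages out across experiments and bias does not. This is the incidental parameter problem of Neyman \& Scott (1948), with many nuisance parameters per experiment whose locations are unknown.

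We show that the obstacle defeats likelihood-based criteria but is not intrinsic to the problem. Theorems 2 and 3 give the minimax threshold for dependent generalized linear experiments, and a polynomial-time procedure that attains it with $q$ nearly as large as $n$. For independent experiments it equals the normal means threshold. To our knowledge, this rate has not previously been attained for nonlinear margins with general covariates. Theorem 4 exhibits a problem in which the pooled likelihood ratio statistic for a predictor is larger when the predictor is irrelevant than when it is relevant. No choice of penalty can correct such a reversal.

Our procedure rests on Theorem 1, which removes the nonlinearity to very high order. Estimating powers of an unknown error by products of independent estimates is an idea from Robins et al. (2008) and Koltchinskii \& Li (2023); see also Chang \& Kuchibhotla (2026), and Lin et al. (2024) for the jackknife. Bonhomme et al. (2026) index higher-order corrections by rooted trees. Data integration imposes two further requirements. The bias must be small conditionally on the covariates, since the experiments may share them. It must also be a small multiple of the signal omitted from a working model, so that correction and selection can be alternated.

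\section{MARGINAL FORMULATION OF DATA INTEGRATION}

Subject $i$ contributes $O_{ki}=(x_{ki},Y_{ki})\in\mathbb{R}^p\times\mathbb{R}$ to experiment $k$, where $p\ge2$ and
\[
Y_{ki}=\mu_k(x_{ki}^\T\theta_k)+\varepsilon_{ki}\qquad(k=1,\ldots,K;\ i=1,\ldots,n).
\]
The inverse links $\mu_k$ are known. The true model is $T=\{j:\theta^{(j)}\neq0\}$. We write $\|\cdot\|$ for the Euclidean and operator norms, and $\beta_J$ for the restriction of a vector $\beta$ to a set $J$. The constants $B\ge1$ and $\kappa\in(0,1)$ are fixed, while $p$, $K$ and the distribution of the data may change with $n$.

\begin{assumption}
Each $\mu_k$ belongs to a fixed finite family of real-analytic functions on $\mathbb{R}$ with positive derivative, and $\|\theta_k\|\le B$. For every unit vector $w$, $E(x_{ki}^\T w)^2\ge B^{-2}$ and $E\exp\{(x_{ki}^\T w)^2/B^2\}\le2$.
\end{assumption}

Assumption 1 allows any mixture of the identity, logit, probit and complementary log-log links. The covariates may be discrete, skewed and correlated. No irrepresentability condition is imposed.

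\begin{assumption}
There are $\nu\in[1,K]$ and random vectors $G_i$, possibly unobserved, such that $(G_i,O_{1i},\ldots,O_{Ki})$ are independent and identically distributed over $i$, and

(a) $E\{\exp(t\varepsilon_{ki})\mid x_{ki},G_i\}\le\exp(B^2t^2/2)$ for all real $t$;

(b) almost surely, the conditional law given $G_i$ satisfies, for all nonnegative $f_1,\ldots,f_K$,
\[
E\Bigl\{\prod_{k}f_k(O_{ki})\Bigm| G_i\Bigr\}\le\prod_{k}\bigl[E\{f_k(O_{ki})^\nu\mid G_i\}\bigr]^{1/\nu}.
\]
\end{assumption}

Typically $G_i$ is constant or consists of all the covariates. Part (a) covers Gaussian and bounded responses with correctly specified means, but not Poisson counts. Part (b) always holds with $\nu=K$ by H\"older's inequality, and holds with $\nu=1$ for conditionally independent experiments. It holds whenever the experiments split into at most $\nu$ classes with conditional independence inside each class, as in Janson (2004). It also holds when, given the covariates, the $k$th response is a function of the $k$th coordinate of a normal vector whose correlation matrix has largest eigenvalue at most $\nu$ (Chen et al., 2015, Theorem 1). This includes Gaussian copulas for mixed binary and continuous responses.

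\begin{assumption}
For a known positive integer $s$, $|T|\le s\le n^{1-\kappa}$, and $L=\log(npK)\le n^{\kappa/20}$.
\end{assumption}

Our threshold does not depend on $s$, so one may take $s=\lfloor n^{1-\kappa}\rfloor$ without knowing $|T|$. Throughout,
\[
\psi=\frac{(\nu K\log p)^{1/2}+\nu\log p}{n},\qquad \eta=n^{-\kappa/10},\qquad m=\lceil L\rceil .
\]

\section{LINEARIZATION OF THE MARGINAL MODELS}

In this section we fix an experiment and drop the index $k$. Let $\Phi'=\mu$. Using the first $\lfloor n/2\rfloor$ subjects, minimize the convex function $\sum_i\{\Phi(x_i^\T\beta)-Y_ix_i^\T\beta\}$ subject to $\|\beta\|\le B$ and $\|\beta\|_1\le Bs^{1/2}$. Keep the $s$ coordinates of largest magnitude and set the others to zero. This gives a pilot estimate $\tilde\theta$, which by Lemma A1 satisfies $\|\tilde\theta-\theta\|\le\eta^2$ with high probability.

For each remaining subject, put $I_i=I(|x_i^\T\tilde\theta|\le4B^3)$, $z_i=I_ix_i$ and $R_i=I_i\{Y_i-\mu(x_i^\T\tilde\theta)\}$. Define coefficients $a_l(y)$ by the power series
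\[
\frac{t}{\mu(y+t)-\mu(y)}=\sum_{l\ge0}a_l(y)t^l .
\]
With $\delta=\theta-\tilde\theta$, the conditional mean of $R_i$ is $\bar R_i=\mu(z_i^\T\theta)-\mu(z_i^\T\tilde\theta)$. When $z_i^\T\delta$ is small, therefore,
\begin{equation}\label{fixed}
z_i^\T\delta=\bar R_i\sum_{l\ge0}a_l(z_i^\T\tilde\theta)(z_i^\T\delta)^l .
\end{equation}
The right side is linear in $\bar R_i$, and $\delta$ can be recovered from the left side by least squares. We substitute (\ref{fixed}) into itself repeatedly, using new subjects at each substitution. No residual is then multiplied by itself, so replacing $\bar R_i$ by $R_i$ creates no bias.

Formally, take a batch of $2N$ subjects. Form fold $0$ of size $N_0=N$ and disjoint folds $c=1,\ldots,m-1$ of size $N_c=\lfloor N/m\rfloor$. Let $Z_c$ be the matrix with rows $z_i^\T$ in fold $c$, and let $R_c$ and $a_{c,l}$ be the corresponding vectors of $R_i$ and $a_l(z_i^\T\tilde\theta)$. Fix a working model $U$. Let $Z_c^+y\in\mathbb{R}^p$ be the least squares coefficient of $y$ on the columns of $Z_c$ in $U$, padded with zeros. Minimum-norm solutions are used whenever a fit is not unique.

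Let $\mathcal{T}$ be the set of rooted ordered trees with at most $m$ vertices. At most $4^{j-1}$ of them have $j$ vertices. Number the vertices of $\tau\in\mathcal{T}$ as $0,\ldots,|\tau|-1$ in depth-first preorder, and assign fold $c$ to vertex $c$. If $c$ has children $d_1,\ldots,d_l$, where $l\ge0$, define recursively
\begin{equation}\label{rec}
g_c=a_{c,l}\circ(Z_cV_{d_1})\circ\cdots\circ(Z_cV_{d_l}),\qquad h_c=R_c\circ g_c,\qquad V_c=Z_c^+h_c ,
\end{equation}
where $\circ$ is the entrywise product. The working response is
\begin{equation}\label{W}
W=Z_0\tilde\theta+\sum_{\tau\in\mathcal{T}}h_0(\tau).
\end{equation}
Keeping only the one-vertex tree gives the usual working response of iteratively reweighted least squares.

\begin{theorem}
Let Assumptions 1--3 hold. Fix $\tilde\theta$ with $\|\tilde\theta\|\le B$ and $\|\tilde\theta-\theta\|\le\eta^2$, a set $U\supseteq\mathrm{supp}(\tilde\theta)$ with $|U|\le3s$, and $N\ge n/(20L^2)$. Let $\F$ be generated by the $(x_i,G_i)$ in the batch. For $n$ sufficiently large, there are functions $\rho$ and $\xi$ of the $(O_i,G_i)$ in the batch such that
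\[
\pr(W=Z_0\theta+\rho+\xi)\ge1-e^{-3L},
\]
$\rho$ is $\F$-measurable, and
\[
N^{-1/2}\|\rho\|\le C\eta\|\theta_{U^c}\|+e^{-L},\qquad E\{\exp(w^\T\xi)\mid\F\}\le\exp(C\|w\|^2)\quad(w\in\mathbb{R}^N).
\]
The constant $C$ and the required sample size depend only on $B$, $\kappa$ and the family of links.
\end{theorem}

When $U\supseteq T$, the working response follows a linear model with sub-Gaussian noise, up to a bias of $1/(npK)$. Otherwise the additional bias is a vanishing fraction of the omitted signal. The entries of $\xi$ are dependent, but only the stated bound will be needed.

\section{FEATURE SELECTION}

Suppose that two disjoint batches yield pairs $(Z_k,W_k)$ and $(Z_k',W_k')$ for each experiment $k$, where $Z_k$ and $Z_k'$ are now the matrices from fold $0$. For a model $v$, let $\hat\beta_k(v)$ be the least squares coefficient of $W_k$ on the columns of $Z_k$ in $v$, padded with zeros. Put
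\[
\hat\alpha_k(v)=\hat\beta_k(v)+N^{-1}Z_k^\T\{W_k-Z_k\hat\beta_k(v)\}.
\]
Its $j$th entry is a fitted coefficient if $j\in v$ and a score if $j\notin v$. Define $\hat\alpha_k'(v)$ in the same way from the second batch. We measure the evidence for predictor $j$ by
\[
D_j(v)=\sum_{k=1}^K\hat\alpha_{kj}(v)\hat\alpha_{kj}'(v).
\]
As in Chen \& Qin (2010), multiplying independent estimates avoids having to estimate and subtract their variances.

The search adds and prunes predictors in the manner of Needell \& Tropp (2009) and Zhang (2011). Given a threshold $\gamma$, let $H=\lceil8B^4\log(4000B^4)\rceil$ and $\ell=\lfloor\log_2(1/\eta)\rfloor$, and let $r_{\max}$ be the smallest positive integer $r$ with $2^{r\ell-1}\gamma\ge KB^2$. Compute the pilot estimates and set $u=\emptyset$. Then carry out rounds $r=r_{\max},\ldots,1$ as follows.

\begin{enumerate}
\item Take two unused batches with $N=\lfloor n/(16r^2)\rfloor$. In each batch and for each $k$, compute (\ref{W}) with $U=u\cup\mathrm{supp}(\tilde\theta_k)$.
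\item For $t=r\ell-1,\ldots,(r-1)\ell$, put $s_t=\min(2^t,s)$ and update $u$ in two stages.

(a) Set $v=u$. Repeat $H$ times: add to $v$ the $s_t$ predictors outside $v$ with the largest $D_j(v)$, or all of them if fewer remain.

(b) Set $u=\{j\in v:D_j(v)>2^t\gamma/(64s_t)\}$.
\end{enumerate}

The selected model $\hat T$ is the final $u$. The rounds use at most $\sum_r n/(4r^2)<n/2$ subjects. Since $|\mathcal{T}|\le4^m\le4(npK)^{1.4}$, the procedure requires $K$ convex programs and polynomially many least squares fits.

\begin{theorem}
Under Assumptions 1--3, there are constants $C_0\ge1$ and $n_0$, depending only on $B$, $\kappa$ and the family of links, with the following property. If $n\ge n_0$, $\gamma\ge C_0\psi$ and $\|\theta^{(j)}\|^2\ge\gamma$ for all $j\in T$, then
\[
\pr(\hat T=T)\ge1-2p^{-3}-n^{-1}.
\]
\end{theorem}

When $K\ge\nu\log p$, a root mean square effect per experiment of order
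\[
n^{-1/2}(\nu\log p/K)^{1/4}
\]
is enough. This can be far below the standard error in any one experiment, so the individual effects need not be estimable. The ratio $K/\nu$ acts as the effective number of experiments. The next theorem shows that no procedure improves on this rate over our class of distributions.

\begin{theorem}
Let $B\ge2$, $16\le p\le e^n$ and $1\le\nu\le K$. Let the experiments be all linear with standard normal errors, all logistic, or all probit. For every selector $\hat T$, there is a distribution satisfying Assumptions 1--2, with $T=\{j\}$ for some $j$ and $\|\theta^{(j)}\|^2\ge\psi/16$, under which $\pr(\hat T\ne T)\ge1/2$.
\end{theorem}

Thus $\psi$ is the minimax threshold up to constants. Nonlinear links, an unknown covariate distribution and a true model of size $n^{1-\kappa}$ together cost only a constant factor. We have not optimized that factor, and we make no claim about performance in small samples. Choosing $\gamma$ requires upper bounds on $B$ and $\nu$.

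\section{PSEUDOLIKELIHOOD INFORMATION CRITERIA}

Let $\hat\ell(v)$ be the supremum, over model $v$, of the sum of the $K$ marginal loglikelihoods. Consider any rule of the form
\begin{equation}\label{ic}
\hat T_{\rm IC}\in\mathop{\rm argmin}_v\{-2\hat\ell(v)+\mathrm{pen}(v)\}.
\end{equation}
The penalty may be any real function of $v$, $n$, $p$, $K$ and the covariates.

\begin{theorem}
Let $n^\kappa\le q\le n^{2/3-\kappa}$, $p\ge q+2$ and $Kq^4/n^2\to\infty$. There are distributions $P_0$ and $P_1$ of $K$ independent logistic experiments that satisfy Assumptions 1--2 with $\nu=1$ and an absolute constant $B$. Their true models $T_0\subset T_1$ have sizes $q+1$ and $q+2$, every true predictor has $\|\theta^{(j)}\|^2\ge Kq^2/n^2$, and the following hold.

(i) For every penalty, $P_0(\hat T_{\rm IC}=T_0)+P_1(\hat T_{\rm IC}=T_1)\le1+o(1)$.

(ii) If $q^2/(n\log p)\to\infty$ and $\mathrm{pen}(T_1)-\mathrm{pen}(T_0)=O(K\log p)$, then $P_0(\hat T_{\rm IC}=T_0)\to0$.
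\end{theorem}

Here the pseudolikelihood is the full likelihood, so the failure is not caused by ignoring dependence. For example, take $q\asymp n^{1/2}$ and $K/\log p\to\infty$. Every rule (\ref{ic}) fails at effects of order $n^{-1/2}$ per experiment. Under Assumption 3, the procedure of Section 4 succeeds at effects smaller by a factor of order $(K/\log p)^{1/4}$.

Gao \& Carroll (2017) asked how a penalty should be designed when the true model grows. Part (i) shows that no penalty is rate optimal in general. Under $P_0$ their criterion charges order $K\log p$ for the additional predictor, so part (ii) applies to it. With $K=1$ it also applies to the extended Bayesian information criterion of Chen \& Chen (2012). The consistency theorems in those papers concern smaller $q$ and are not contradicted.

\section*{Appendix 1}
\subsection*{Conventions and standard bounds}

Positive constants $C$ and $C'$ depend only on $B$, $\kappa$ and the family of links, and may change between occurrences. The sample size exceeds such a constant. Assumption 3 says that $s/n\le\eta^{10}$ and $L\le\eta^{-1/2}$. We call an event \emph{likely} if it has probability at least $1-Ce^{-9L}$. The named probability inequalities are in Vershynin (2018) or Ledoux \& Talagrand (1991).

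If $\|\beta\|\le2B$, then $\pr(|x^\T\beta|>4B^3)\le2e^{-4B^2}$. Also $E(x^\T w)^4\le2B^4$ for unit $w$. Hence, for $\|\beta\|,\|\beta'\|\le2B$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{trunc}
E\{(x^\T w)^2I(|x^\T\beta|\le4B^3,\,|x^\T\beta'|\le4B^3)\}\ge B^{-2}-2^{3/2}B^2e^{-2B^2}\ge1/(2B^2).
\end{equation}
For fixed $\tilde\theta$, the eigenvalues of $\Sigma=E(z_iz_i^\T)$ therefore lie in $[1/(2B^2),B^2]$.

Let $Z$ be the matrix of any fold. It has $N'\ge n/(CL^3)$ rows, so $(sL/N')^{1/2}\le C\eta^4$. By Bernstein's inequality and a union bound over nets of sparse unit vectors, it is likely that
\begin{equation}\label{gram}
\max_{|J|\le(2H+5)s}\|(Z^\T Z/N'-\Sigma)_{JJ}\|\le C(sL/N')^{1/2}\le\eta .
\end{equation}
For any $\beta$ independent of $Z$, it is likely that
\begin{equation}\label{sup}
\|Z\beta\|_\infty\le CL^{1/2}\|\beta\| .
\end{equation}

Each $\mu$ extends holomorphically to a neighbourhood of $[-4B^3,4B^3]$ on which the real part of $\mu'$ is bounded away from zero. Cauchy's estimate gives a constant $C_a\ge1$ with $|a_l(y)|\le C_a^{l+1}$ for $|y|\le4B^3$. For such $y$ and $|t|\le1/C'$, summing the tail of the series gives
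\begin{equation}\label{tail}
\Bigl|\{\mu(y+t)-\mu(y)\}\sum_{l'\le l}a_{l'}(y)t^{l'}-t\Bigr|\le(C|t|)^{l+2}.
\end{equation}

For the analysis of selection, let $\beta_k(v)$ minimize $(\theta_k-\beta)^\T\Sigma_k(\theta_k-\beta)$ over $\beta$ supported on $v$, and let $F(v)$ be the sum of the $K$ minima. Put $\alpha_k(v)=\beta_k(v)+\Sigma_k\{\theta_k-\beta_k(v)\}$ and
\[
M(v)=\sum_{j\notin v}\|\theta^{(j)}\|^2,\qquad\Gamma_J(v)=\sum_k\|\alpha_k(v)_J\|^2,\qquad D_J(v)=\sum_{j\in J}D_j(v).
\]
The eigenvalue bounds imply
\begin{equation}\label{MF}
M(v)\le\sum_k\|\theta_k-\beta_k(v)\|^2\le2B^2F(v)\le2B^4M(v).
\end{equation}

\section*{Appendix 2}
\subsection*{Proofs of the theorems}

Lemmas A1--A4, used below, are stated and proved in Appendix 3.

\begin{proof}[Proof of Theorem 1]
Let $\bar h_c$ and $\bar V_c$ be given by (\ref{rec}) with every $R_c$ replaced by $\bar R_c$. All norm bounds below hold on the event of Lemma A2.

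\emph{Bias.} For $1\le b\le m$, let $\mathcal{T}_b$ consist of the trees in $\mathcal{T}$ whose vertices numbered $b$ or more, if any, are leaves. Evaluate such a tree using $\bar R_c$ for $c<b$ and setting $V_c=\delta$ for $c\ge b$. Let $S_b$ be the sum over $\mathcal{T}_b$ of the resulting root vectors $h_0$. Then $S_m=\sum_{\tau\in\mathcal{T}}\bar h_0(\tau)$. The trees in $\mathcal{T}_1$ are stars, so (\ref{tail}) and Lemma A2(a) give $\|S_1-Z_0\delta\|\le N^{1/2}\eta^{m+1}$.

Trees with at most $b$ vertices contribute equally to $S_b$ and $S_{b+1}$. Every other tree in $\mathcal{T}_{b+1}$ arises exactly once by taking $\tau\in\mathcal{T}_b$ with $|\tau|>b$ and attaching $l$ leaves to vertex $b$, where $0\le l\le m-|\tau|$. The root vector is linear in $V_b$. Thus $S_{b+1}-S_b$ is the sum over these $\tau$ of the root vectors obtained on replacing $V_b$ by
\[
f=Z_b^+\Bigl\{\bar R_b\circ\sum_{l\le m-|\tau|}a_{b,l}\circ(Z_b\delta)^{\circ l}\Bigr\}-\delta .
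\]
The map $Z_b^+Z_b$ fixes vectors supported on $U$, and $\delta_{U^c}=\theta_{U^c}$. By (\ref{tail}) and Lemma A2(a),
\[
\|f\|\le C\|\theta_{U^c}\|+C\eta^{m-|\tau|+2}.
\]
Since $f$ is supported on $U\cup T$, Lemma A2(c) yields
\begin{align*}
N^{-1/2}\|S_m-Z_0\delta\|&\le\eta^{m+1}+C\sum_{j=2}^mj(4\eta)^{j-1}(\|\theta_{U^c}\|+\eta^{m-j+2})\\
&\le C\eta\|\theta_{U^c}\|+Cm^2(4\eta)^m\le C\eta\|\theta_{U^c}\|+e^{-L}.
\end{align*}
Define $\rho=S_m-Z_0\delta$ when the last bound holds and $\rho=0$ otherwise. This vector is $\F$-measurable.

\emph{Noise.} Put $e_c=R_c-\bar R_c$. The vector $h_0(\tau)$ is linear in each of $R_0,\ldots,R_{|\tau|-1}$, so telescoping gives
\[
\sum_\tau\{h_0(\tau)-\bar h_0(\tau)\}=\sum_{b=0}^{m-1}\Xi_be_b .
\]
Here $\Xi_be_b$ is the sum, over trees with $|\tau|>b$, of the root vectors computed from $\bar R_c$ for $c<b$, from $e_b$ at $b$, and from $R_c$ for $c>b$. The matrix $\Xi_b$ depends only on $\F$ and the responses in folds $c>b$.

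Lemma A2(b) gives $\|\Xi_0\|\le C\sum_{j\ge1}(4\eta)^{j-1}\le C'$. For $b\ge1$, a subtree branching off the path from the root to $b$ is numbered entirely before $b$ or entirely after $b$. Lemma A2(c) therefore applies with $f=Z_b^+(e\circ g_b)$ for any vector $e$, and
\[
\|\Xi_b\|\le C(N/N_b)^{1/2}\sum_{j>b}(4\eta)^{j-1}\le C'm^{1/2}(4\eta)^b\le2^{-b}.
\]
Define $\xi=\sum_b\Xi_be_bI(\|\Xi_b\|\le C2^{-b})$, with $C$ so large that all the indicators equal one on the event of Lemma A2. Given $\F$, integrate out the responses in folds $0,1,\ldots,m-1$ in that order. Assumption 2(a) gives $E\{\exp(w^\T\xi)\mid\F\}\le\exp(C\|w\|^2\sum_b4^{-b})$, as required.
\end{proof}

\begin{proof}[Proof of Theorem 2]
Since $\gamma\ge\psi\ge1/n$, we have $r_{\max}\le L$. We work on the events of Lemma A1 for all $k$ and of Lemma A3 for each round. We show that, just before update $t$,
\begin{equation}\label{inv}
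M(u)\le2^t\gamma,\qquad|u\setminus T|\le s_t .
\end{equation}
This holds initially because $M(\emptyset)\le KB^2$. It implies $|u|\le2s$, so Lemma A3 is available at the start of each round. The total probability of failure is at most $\sum_rp^{-3r}+CLKe^{-3L}\le2p^{-3}+n^{-1}$.

Suppose that (\ref{inv}) has held up to update $t$ of round $r$, and write $\Delta=2^t\gamma$. The signal condition and $|T|\le s$ give $|T\setminus u|\le s_t$. Every $v$ visited during the update therefore has $M(v)\le\Delta$, $|v|\le(H+2)s$ and $|v\triangle T|\le(H+2)s_t$. The model $u_0$ at the start of the round has $M(u_0)\le2^\ell\Delta\le\Delta/\eta$. Since $t\ge(r-1)\ell$ and $2^\ell\ge n^{\kappa/20}$,
\[
r^3s_t/2^t\le r^3\min\{1,n^{1-(r-1)\kappa/20}\}\le C .
\]
Thus $r^3\psi\le C\Delta/(C_0s_t)$. Put $\iota=1/(64000B^4)$. For $C_0$ and $n$ large, Lemma A3 gives, for these $v$ and all $|J|\le(H+2)s$,
\begin{equation}\label{comp}
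\Gamma_J(v)/2-\iota\Delta(1+|J|/s_t)\le D_J(v)\le2\Gamma_J(v)+\iota\Delta(1+|J|/s_t).
\end{equation}

\emph{Addition.} Let $A=T\setminus v$, and let $J$ be the set added to $v$. If it contains all remaining predictors, then $F(v\cup J)=0$. Otherwise choose $A'\supseteq A$ outside $v$ with $|A'|=s_t$. Then $D_J(v)\ge D_{A'}(v)$, and (\ref{comp}) gives $\Gamma_J(v)\ge\Gamma_A(v)/4-2\iota\Delta$.

The vector $\Sigma_k\{\theta_k-\beta_k(v)\}$ vanishes on $v$. Hence
\[
F(v)=\sum_k\theta_{k,A}^\T\alpha_k(v)_A\le\{M(v)\Gamma_A(v)\}^{1/2},
\]
and (\ref{MF}) gives $\Gamma_A(v)\ge F(v)/(2B^2)$. Adding $B^{-2}\alpha_k(v)_J$ to $\beta_k(v)$ shows that $F(v\cup J)\le F(v)-B^{-2}\Gamma_J(v)$. In either case,
\[
F(v\cup J)\le\{1-1/(8B^4)\}F(v)+2\iota\Delta/B^2 .
\]
After $H$ additions, (\ref{MF}) yields
\begin{equation}\label{fit}
M(v)\le\sum_k\|\theta_k-\beta_k(v)\|^2\le\{2B^4e^{-H/(8B^4)}+32B^4\iota\}\Delta\le\Delta/1000 .
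\end{equation}

\emph{Pruning.} On $v$ we have $\alpha_k(v)=\beta_k(v)$. Let $J_+\subseteq v\setminus T$ be the false predictors retained. By (\ref{fit}), $\Gamma_{J_+}(v)\le\Delta/1000$, so (\ref{comp}) gives
\[
|J_+|/(64s_t)\le1/500+\iota(1+|J_+|/s_t).
\]
Hence $|J_+|\le s_t/2$.

Let $J_-\subseteq v\cap T$ be the true predictors removed, and put $M_-=\sum_{j\in J_-}\|\theta^{(j)}\|^2$. If $s_t=s$, then $|J_-|\le s_t$. Otherwise $\Delta/s_t=\gamma$. In both cases $\Delta|J_-|/s_t\le\Delta+M_-$. By (\ref{comp}) and (\ref{fit}),
\[
M_-\le2\Gamma_{J_-}(v)+\Delta/500\le(1/16+4\iota)(\Delta+M_-)+(4\iota+1/500)\Delta ,
\]
so $M_-\le\Delta/10$.

The updated model has $M(u)\le\Delta/2$ and $|u\setminus T|\le s_t/2$, which completes the induction. After update $0$ these bounds read $M(u)\le\gamma/2$ and $|u\setminus T|\le1/2$. Therefore $u=T$.
\end{proof}

\begin{proof}[Proof of Theorem 3]
Let all experiments share a covariate vector $G_i=x_i$ of independent random signs. Put $\nu'=\lfloor\nu\rfloor$ and $K'=\lfloor K/\nu'\rfloor$. Form $K'$ blocks of $\nu'$ experiments, with identical responses within a block and conditionally independent responses across blocks. Any remaining experiments are independent of these and have $\theta_k=0$. Assumption 2(b) follows from H\"older's inequality within blocks.

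Define $a\in(0,1]$ by $4na^2=\max\{(\log p)/K',\,(\log p)^{1/2}/K'^{1/2}\}$. For each $j$, give predictor $j$ the coefficient $\pm a$ in each block and set all other coefficients to zero. Assumptions 1--2 hold. Since $\nu'\ge\nu/2$ and $\nu'K'\ge K/2$, we have $\|\theta^{(j)}\|^2=\nu'K'a^2\ge\psi/16$.

Let $Q_j$ be the law of the data averaged over independent uniform block signs, and let $Q_0$ be the law with all coefficients zero. Given the covariates, the likelihood ratio for one block has second moment $\cosh(na^2)$ under $Q_0$ in the linear case. In the binary cases, put $a'=2\mu(a)-1\le a$. The second moment is then
\[
\{(1+a'^2)^n+(1-a'^2)^n\}/2\le\cosh(na^2).
\]
By Jensen's inequality, the Kullback--Leibler divergence of $Q_j$ from $Q_0$ is at most
\[
K'\log\cosh(na^2)\le K'\min(na^2,n^2a^4)\le(\log p)/4 .
\]
Fano's inequality bounds the average probability of misidentifying $j$ below by $3/4-\log2/\log p\ge1/2$. Some choice of $j$ and signs has at least this error probability.
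\end{proof}

\begin{proof}[Proof of Theorem 4]
Let $\mu$ be the logistic function. Let $g$ be a random sign and, independently, $z\sim N(0,I_q)$. Put $a=\sinh(1)q/n$. For $0\le t\le1$, take the first $q+2$ covariates and their coefficients to be
\begin{equation}\label{design}
x=\{g,\ 1,\ I(g=1)z^\T\}^\T,\qquad\theta=(-ta,\ 1,\ a,\ldots,a)^\T .
\end{equation}
All further covariates are independent standard normal, with zero coefficients. Let $P_t$ describe $K$ independent copies of this experiment. We have $E(xx^\T)=\mathrm{diag}(1,1,I_q/2)$ and $qa^2\to0$, so Assumptions 1--2 hold. The true models at $t=0$ and $t=1$ are $T_0=\{2,\ldots,q+2\}$ and $T_1=T_0\cup\{1\}$. The signal bound holds because $\sinh(1)>1$.

The statistic $\Lambda_+=2\{\hat\ell(T_1)-\hat\ell(T_0)\}$ is a sum of $K$ independent copies of the statistic $\Lambda$ in Lemma A4, where $\lambda\asymp q/n^{1/2}$. Its mean under $P_0$ exceeds its mean under $P_1$ by $K\lambda^2\{1+o(1)\}$. Since $K\lambda^4\to\infty$, also $K\lambda^2\to\infty$, and both standard deviations are $o(K\lambda^2)$. Let $c_n$ be the midpoint of the two means. Chebyshev's inequality gives
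\[
P_0(\Lambda_+>c_n)\to1,\qquad P_1(\Lambda_+<c_n)\to1 .
\]
The difference $\pi=\mathrm{pen}(T_1)-\mathrm{pen}(T_0)$ has the same law under $P_0$ and $P_1$. Selecting $T_0$ requires $\Lambda_+\le\pi$, and selecting $T_1$ requires $\Lambda_+\ge\pi$. The sum in (i) is thus at most $\pr(\pi>c_n)+\pr(\pi<c_n)+o(1)$. For (ii), $c_n\ge K\lambda^2\{1/2+o(1)\}$, which eventually exceeds $\pi$.
\end{proof}

\section*{Appendix 3}
\subsection*{Proofs of the technical lemmas}

\begin{lemma}
Under Assumptions 1--3, for each experiment it is likely that $\|\tilde\theta-\theta\|\le\eta^2$.
\end{lemma}

\begin{proof}
Write the constrained minimizer as $\theta+w$, so that $\|w\|\le2B$ and $\|w\|_1\le2Bs^{1/2}$. Let $\mathbb{P}_n$ denote averaging over the pilot sample. Since $\theta$ is feasible, first-order optimality and Bernstein's inequality show that it is likely that
\[
\mathbb{P}_n[\{\mu(x^\T\theta+x^\T w)-\mu(x^\T\theta)\}x^\T w]\le\|\mathbb{P}_n(\varepsilon x)\|_\infty\|w\|_1\le C(sL/n)^{1/2}.
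\]
Because $\mu'>0$, the left side is at least $\mathbb{P}_n\phi_w/C$, where
\[
\phi_w(x)=I(|x^\T\theta|\le4B^3)\min\{(x^\T w)^2,16B^6\}.
\]
For each fixed $w$ in the stated range, (\ref{trunc}) gives $E\phi_w\ge\|w\|^2/(2B^2)$. The function $\phi_w$ is bounded, is Lipschitz in $x^\T w$ and vanishes at $w=0$. Symmetrization and contraction over the $\ell_1$ ball give $E\sup_w|\mathbb{P}_n\phi_w-E\phi_w|\le C(sL/n)^{1/2}$. By the bounded differences inequality, a bound of the same order is likely.

Thus $\|w\|^2\le C(sL/n)^{1/2}=o(\eta^4)$. Since $\theta$ has at most $s$ nonzero entries, keeping the $s$ largest coordinates at most doubles the error.
\end{proof}

\begin{lemma}
In the setting of Theorem 1, let $\tau_c$ be the subtree of $\tau$ rooted at $c$. With probability at least $1-e^{-3L}$, the following hold for all $\tau\in\mathcal{T}$ and all its vertices.

(a) $\|Z_c^+\|\le CN_c^{-1/2}$, the columns of $Z_c$ in $U\cup T$ form a matrix of norm at most $CN_c^{1/2}$ and full column rank, and $\|Z_c\delta\|_\infty+\|\bar R_c\|_\infty\le CL^{1/2}\eta^2$.

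(b) $\|g_c\|_\infty\le C_a\eta^{|\tau_c|-1}$.

(c) Let $b\ge1$, and replace $V_b$ by any $f$ supported on $U\cup T$. At each ancestor $c$ of $b$, use $\bar R_c$ in place of $R_c$. For each child $d$ of such an ancestor that is off the path to $b$, use $V_d$, or $\bar V_d$, or, if $d$ is a leaf, $\delta$. The resulting root vector has norm at most $N^{1/2}\eta^{|\tau|-|\tau_b|}\|f\|$.
\end{lemma}

\begin{proof}
Part (a) follows from (\ref{gram}), (\ref{sup}) and $\|\delta\|\le\eta^2$.

Fix $\tau$ and a vertex $c$ with parent $c'$. The vector $g_c$ does not involve the responses in fold $c$, and $Z_c^+$ has at most $3s$ nonzero rows. By Assumption 2(a), it is likely that
\[
\|Z_c^+\{(R_c-\bar R_c)\circ g_c\}\|\le C(sL)^{1/2}\|Z_c^+\|\,\|g_c\|_\infty .
\]
The vectors $V_c$ and $\bar V_c$ are independent of fold $c'$, so (\ref{sup}) is likely for each of them with $Z=Z_{c'}$. There are at most $m4^m\le e^{3L}$ pairs $(\tau,c)$, so all these events hold together with the stated probability.

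We show by induction from the leaves that
\begin{equation}\label{edge}
\|Z_{c'}V_c\|_\infty\le\eta^{|\tau_c|}/C_a .
\end{equation}
If (\ref{edge}) holds for the children of $c$, then (b) holds at $c$, because $\|a_{c,l}\|_\infty\le C_a^{l+1}$. This includes leaves and the root. For $c\ge1$ it follows that
\[
\|V_c\|\le C\{(sL/N_c)^{1/2}+\|\bar R_c\|_\infty\}\|g_c\|_\infty\le CL^{1/2}\eta^{|\tau_c|+1}.
\]
Now (\ref{sup}) and $L\eta\to0$ give (\ref{edge}). The same argument applies to $\bar V_c$. By (a), the bound also holds for a leaf with $\delta$ in place of $V_c$.

For (c), let $c$ be an ancestor of $b$, let $d$ be its child on the path to $b$, and mark the recomputed vectors with a star. Apply (\ref{edge}) to the other children of $c$, and (a) to $\bar R_c$ and $Z_c$. This gives
\[
N_c^{-1/2}\|h_c^*\|\le CL^{1/2}\eta^2\,\eta^{|\tau_c|-1-|\tau_d|}\|V_d^*\|,\qquad\|V_c^*\|\le CN_c^{-1/2}\|h_c^*\| .
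\]
Since $L^{1/2}\eta\to0$, both left sides are at most $\eta^{|\tau_c|-|\tau_d|}\|V_d^*\|$. Multiplying along the path proves (c).
\end{proof}

\begin{lemma}
Let Assumptions 1--3 hold, and condition on the data used before round $r\le L$. Suppose that all pilot errors are at most $\eta^2$ and that the current model $u_0$ has $|u_0|\le2s$. With probability at least $1-p^{-3r}-CKe^{-3L}$, for all $v$ and $J$ of size at most $(H+2)s$,
\[
|D_J(v)-\Gamma_J(v)|\le\Gamma_J(v)/2+C\{\eta^2M(v)+\eta^2M(u_0)+n^{-2}+r^3\psi(|J|+|v\triangle T|)\}.
\]
\end{lemma}

\begin{proof}
Fix $v$ and a nonempty $J$, and write $\Gamma=\Gamma_J(v)$. If (\ref{gram}) holds for $Z_k$, then $\hat\alpha_k(v)_J=\Pi_kW_k$ for a matrix $\Pi_k$ that depends only on $Z_k$ and has $\|\Pi_k\|\le CN^{-1/2}$. Otherwise set $\Pi_k=0$. With $\rho_k$ and $\xi_k$ from Theorem 1, put $y_k=\Pi_k(Z_k\theta_k+\rho_k)$ and $\zeta_k=\Pi_k\xi_k$. Use primes for the second batch. Outside one event of probability at most $CKe^{-3L}$, which does not depend on $(v,J)$, (\ref{gram}) holds for all experiments in both batches, and
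\[
D_J(v)=\sum_ky_k^\T y_k'+\sum_kX_k,\qquad X_k=y_k^\T\zeta_k'+\zeta_k^\T y_k'+\zeta_k^\T\zeta_k' .
\]

\emph{The first sum.} Put $A=T\setminus v$ and drop $k$ temporarily. The vector $\alpha(v)$ equals $\theta_v+\Sigma_{vv}^{-1}\Sigma_{vA}\theta_A$ on $v$, and $(\Sigma_{jA}-\Sigma_{jv}\Sigma_{vv}^{-1}\Sigma_{vA})\theta_A$ at $j\notin v$. The entries of $\Pi Z\theta$ are given by the same formulas with $Z^\T Z/N$ in place of $\Sigma$. By (\ref{gram}), $\|\Pi Z\theta-\alpha(v)_J\|\le C\eta\|\theta_A\|$. Theorem 1 now gives
\[
\sum_k\|y_k-\alpha_k(v)_J\|^2\le E_*:=C\{\eta^2M(v)+\eta^2M(u_0)+n^{-2}\},
\]
and likewise for $y_k'$. Consequently,
\begin{equation}\label{means}
\Bigl|\sum_ky_k^\T y_k'-\Gamma\Bigr|\le\Gamma/4+5E_*,\qquad\sum_k(\|y_k\|^2+\|y_k'\|^2)\le4\Gamma+4E_* .
\end{equation}

\emph{The second sum.} Let $\F_k$ be generated by the $(x_{ki},G_i)$ in both batches. Given $\F_k$, the vectors $\zeta_k$ and $\zeta_k'$ are independent, and their moment generating functions are bounded by that of $N(0,\sigma^2I)$, where $\sigma^2=C/N$. Replacing them by such normal vectors, one at a time, can only increase the moment generating function of $X_k$. Thus, for $|\lambda|\sigma^2\le1/2$,
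\begin{align*}
E(e^{\lambda X_k}\mid\F_k)&\le(1-\lambda^2\sigma^4)^{-|J|/2}\exp\Bigl\{\frac{\lambda^2\sigma^2(\|y_k\|^2+\|y_k'\|^2+2\lambda\sigma^2y_k^\T y_k')}{2(1-\lambda^2\sigma^4)}\Bigr\}\\
&\le\exp(\lambda^2w_k),
\end{align*}
where $w_k=\sigma^2(\|y_k\|^2+\|y_k'\|^2+|J|\sigma^2)$.

Condition on all the $G_i$. Applying Assumption 2(b) to one subject at a time extends it to functions $f_k$ of all the observations in experiment $k$. Take $f_k=\exp(\pm\lambda X_k-\nu\lambda^2w_k)$, with a common sign and $0<\nu\lambda\sigma^2\le1/2$. Each $f_k^\nu$ has conditional expectation at most one, so $E\prod_kf_k\le1$. By Markov's inequality, with probability at least $1-2e^{-x}$,
\[
\Bigl|\sum_kX_k\Bigr|\le\nu\lambda\sum_kw_k+x/\lambda .
\]
Choose
\[
\lambda=\sigma^{-2}\min[1/(16\nu),\{\log p/(\nu K)\}^{1/2}],\qquad x=3(|J|+|v\triangle T|+r)\log p .
\]
By (\ref{means}) and $\sigma^2\le Cr^2/n$, the bound is at most $\Gamma/4+E_*+Cr^3\psi(|J|+|v\triangle T|)$. At most $p^{i+j}$ pairs $(v,J)$ have $|J|=i$ and $|v\triangle T|=j$. The sum of the failure probabilities is therefore at most $2p^{-3r}\sum_{i\ge1,\,j\ge0}p^{-2(i+j)}\le p^{-3r}$. Combining this with (\ref{means}) proves the lemma.
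\end{proof}

\begin{lemma}
Let $n^\kappa\le q\le n^{2/3-\kappa}$. In one experiment of the form (\ref{design}), let $\Lambda$ be twice the loglikelihood ratio of $T_1$ to $T_0$. Put $v_0=\mu'(1)$ and $\lambda=a(nv_0)^{1/2}$. Then
\[
E_0\Lambda-E_1\Lambda=\lambda^2\{1+o(1)\},\qquad(\mathrm{var}_t\,\Lambda)^{1/2}\le C(1+\lambda)+o(\lambda^2).
\]
\end{lemma}

\begin{proof}
Put $\varsigma=(q/n)^{1/2}+q^{3/2}/n$, so that $\varsigma\log n=o\{\min(1,\lambda)\}$. Until expectations are taken, all bounds hold with probability $1-O(n^{-10})$, and the $O$ and $o$ terms have deterministic bounds that are uniform in $t\in[0,1]$.

Chevet's inequality and Gaussian concentration bound the $\ell_2\to\ell_3$ norm of an $n\times q$ standard normal matrix by $C(n^{1/3}+q^{1/2})$. Hence $\sum_i|x_i^\T w|^3\le Cn\|w\|^3$ for all $w$. Since $\mu''$ and $\mu'''$ are bounded, H\"older's inequality shows that
\[
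\mathcal{I}(\beta)=\sum_i\mu'(x_i^\T\beta)x_ix_i^\T,\qquad\mathcal{J}(\beta)=\sum_ig_i\mu''(x_i^\T\beta)x_ix_i^\T
\]
are $Cn$-Lipschitz in operator norm. At $\beta=(0,1,0,\ldots,0)^\T$ every linear predictor equals one, and this point is within $O(\varsigma)$ of $\theta$. Sample second moments have error $O\{(q/n)^{1/2}\}$ in operator norm. Uniformly for $\|\beta-\theta\|=O\{(q/n)^{1/2}\}$, it follows that
\begin{equation}\label{hess}
\mathcal{I}(\beta)=nv_0\,\mathrm{diag}(1,1,I_q/2)+O(n\varsigma),\qquad\mathcal{J}(\beta)=n\mu''(1)E(gxx^\T)+O(n\varsigma).
\end{equation}

Let $\Psi=\sum_ix_i\varepsilon_i$ be the score and write $\mathcal{I}=\mathcal{I}(\theta)$. Given the covariates, Hoeffding's inequality bounds $\Psi_1$ and $\Psi_2$ by $C(n\log n)^{1/2}$. The Hanson--Wright inequality gives $\|\Psi\|^2=\mathrm{tr}(\mathcal{I})+o(nq)=nv_0q/2+o(nq)$. By concavity and (\ref{hess}), the maximum likelihood estimates under both models exist and lie within $O\{(q/n)^{1/2}\}$ of $\theta$.

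Write the estimate under $T_0$ as $\theta+d$, so that $d_1=ta$. The score there vanishes except for its first coordinate, which we call $\hat\Psi_1$. By (\ref{hess}),
\begin{equation}\label{lr}
\Lambda=\{1+O(\varsigma)\}\hat\Psi_1^2/(nv_0).
\end{equation}
Let the subscript $*$ denote the coordinates in $T_0$. The score equations and the Lipschitz bound on $\mathcal{I}$ give $d_*=\mathcal{I}_{**}^{-1}\Psi_*+O(q/n)$. For some $\beta$ between $\theta$ and $\theta+d$, Taylor's theorem gives
\[
\hat\Psi_1=\Psi_1-\mathcal{I}_{11}ta-\mathcal{I}_{1*}d_*-d^\T\mathcal{J}(\beta)d/2 .
\]

Put $c_0=\mu(1)-1/2=v_0\sinh(1)=-\mu''(1)/(2v_0)$. First, $\mathcal{I}_{11}ta=tc_0q+o(q)$. Second, $\|\mathcal{I}_{1*}\|=O(n\varsigma)$, so Hoeffding's inequality applied to $\mathcal{I}_{1*}\mathcal{I}_{**}^{-1}\Psi_*$ gives
\[
\mathcal{I}_{1*}d_*=O\{\varsigma(n\log n)^{1/2}+\varsigma q\}=o(q).
\]
Third, the last $q$ coordinates of $d$ have squared norm $\{2+o(1)\}q/(nv_0)$. Hence
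\[
d^\T E(gxx^\T)d=2d_1d_2+\frac12\sum_{j>2}d_j^2=\{1+o(1)\}\frac{q}{nv_0},
\]
and $-d^\T\mathcal{J}(\beta)d/2=c_0q+o(q)$. Since $\lambda=c_0q/(nv_0)^{1/2}$, (\ref{lr}) becomes
\begin{equation}\label{root}
\Lambda=\{S+(1-t)\lambda+o(\lambda)\}^2,\qquad S=\Psi_1/(nv_0)^{1/2}.
\end{equation}

We now take expectations. The variable $S$ is a normalized sum of bounded independent variables, with $E_tS=0$, $E_tS^2=1+o(1)$, $E_tS^3=O(n^{-1/2})=o(\lambda)$ and bounded fourth moment. Always $0\le\Lambda\le2n\log2$ and $|S|\le Cn^{1/2}$, so the exceptional event is negligible. The variance bound follows from (\ref{root}).

If $\lambda>1$, then (\ref{root}) gives $E_t\Lambda=1+(1-t)^2\lambda^2+o(\lambda^2)$, which proves the claim about the means. If $\lambda\le1$, differentiate the likelihood with respect to $t$ and use (\ref{root}) to obtain
\[
\frac{d}{dt}E_t\Lambda=-\lambda E_t(\Lambda S)=-2(1-t)\lambda^2+o(\lambda^2).
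\]
Integrating over $[0,1]$ completes the proof.
\end{proof}

\section*{References}
\begin{description}\small
\item Bonhomme, S., Jochmans, K., Newey, W. K. \& Weidner, M. (2026). Higher-order Neyman orthogonality in moment-condition models. arXiv:2605.10842.
\item Brillinger, D. R. (1983). A generalized linear model with ``Gaussian'' regressor variables. In \emph{A Festschrift for Erich L. Lehmann}, 97--114. Belmont: Wadsworth.
\item Butucea, C., Mammen, E., Ndaoud, M. \& Tsybakov, A. B. (2023). Variable selection, monotone likelihood ratio and group sparsity. \emph{Ann. Statist.} \textbf{51}, 312--33.
\item Cai, T., Chakraborty, A. \& Kpotufe, S. (2026). The geometry of multitask learning: sharp rates for shared subspace estimation. arXiv:2610.40713.
\item Chang, W. \& Kuchibhotla, A. K. (2026). Sharp debiasing for smooth functional estimation in Banach spaces. arXiv:2604.01470.
\item Chen, J. \& Chen, Z. (2012). Extended BIC for small-$n$-large-$P$ sparse GLM. \emph{Statist. Sinica} \textbf{22}, 555--74.
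\item Chen, S. X. \& Qin, Y.-L. (2010). A two-sample test for high-dimensional data with applications to gene-set testing. \emph{Ann. Statist.} \textbf{38}, 808--35.
\item Chen, W.-K., Dafnis, N. \& Paouris, G. (2015). Improved H\"older and reverse H\"older inequalities for Gaussian random vectors. \emph{Adv. Math.} \textbf{280}, 643--89.
\item Gao, X. \& Carroll, R. J. (2017). Data integration with high dimensionality. \emph{Biometrika} \textbf{104}, 251--72. arXiv:1610.00667.
\item Janson, S. (2004). Large deviations for sums of partly dependent random variables. \emph{Random Struct. Algor.} \textbf{24}, 234--48.
\item Kolar, M., Lafferty, J. \& Wasserman, L. (2011). Union support recovery in multi-task learning. \emph{J. Mach. Learn. Res.} \textbf{12}, 2415--35.
\item Koltchinskii, V. \& Li, M. (2023). Functional estimation in high-dimensional and infinite-dimensional models. arXiv:2310.16129.
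\item Ledoux, M. \& Talagrand, M. (1991). \emph{Probability in Banach Spaces}. Berlin: Springer.
\item Lee, J., Chae, M. \& Martin, R. (2025). Advances in Bayesian model selection consistency for high-dimensional generalized linear models. arXiv:2408.04359.
\item Li, H. \& Lu, X. (2026). Bernstein--von Mises theorem for sparse generalized linear models. arXiv:2605.27137.
\item Lin, L., Su, F., Mou, W., Ding, P. \& Wainwright, M. J. (2024). When is it worthwhile to jackknife? Breaking the quadratic barrier for Z-estimators. arXiv:2411.02909.
\item Loh, P.-L. \& Wainwright, M. J. (2017). Support recovery without incoherence: a case for nonconvex regularization. \emph{Ann. Statist.} \textbf{45}, 2455--82.
\item Lounici, K., Pontil, M., van de Geer, S. \& Tsybakov, A. B. (2011). Oracle inequalities and optimal inference under group sparsity. \emph{Ann. Statist.} \textbf{39}, 2164--204.
\item Needell, D. \& Tropp, J. A. (2009). CoSaMP: iterative signal recovery from incomplete and inaccurate samples. \emph{Appl. Comput. Harmon. Anal.} \textbf{26}, 301--21.
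\item Neyman, J. \& Scott, E. L. (1948). Consistent estimates based on partially consistent observations. \emph{Econometrica} \textbf{16}, 1--32.
\item Portnoy, S. (1988). Asymptotic behavior of likelihood methods for exponential families when the number of parameters tends to infinity. \emph{Ann. Statist.} \textbf{16}, 356--66.
\item Robins, J., Li, L., Tchetgen, E. \& van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. \emph{IMS Collections} \textbf{2}, 335--421.
\item Sur, P. \& Cand\`es, E. J. (2019). A modern maximum-likelihood theory for high-dimensional logistic regression. \emph{Proc. Nat. Acad. Sci.} \textbf{116}, 14516--25.
\item Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge: Cambridge University Press.
\item Zhang, T. (2011). Adaptive forward-backward greedy algorithm for learning sparse representations. \emph{IEEE Trans. Inform. Theory} \textbf{57}, 4689--708.
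\end{description}

\end{document}
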